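\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\PR}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\title{On the Least Joint Entropy of Biased\\ $d$-Wise-Independent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What is the least joint entropy of $n$ $d$-wise independent random variables
with prescribed distributions? Gavinsky and Pudl\'ak left the asymptotics open
even for pairwise independent bits that equal $1$ with a common probability
$q\le1/2$.

We show that the answer in this case is
$(1+o(1))\,c(nq)\log\max\{1/q,\sqrt n\}$ for an explicit function $c$. The
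proof is unconditional except when $n^{-0.52}<q<n^{-0.47}$. In that range it
assumes the Riemann hypothesis, without which our bounds differ by $3\%$.
For $q\le n^{-0.68}$ we find the asymptotics for every $d\ge2$; if moreover
$nq/\log n\to\infty$ and $d\le nq/2$, the least entropy is $d\log(1/q)+o(1)$.
For arbitrary finite-outcome distributions and every $d\ge2$, we determine the
least entropy up to an absolute constant factor.
\end{abstract}

\section{Introduction}

Many randomized algorithms need their random choices to be independent only $d$
at a time. Such choices can be generated from few random bits
\cite{J74,ABI86}, and the expected number of bits required is, up to an
additive constant, their joint entropy. Often the choices are far from
balanced, as when each of $n$ items is to be sampled with a small probability
$q$. Let $H_d(n,q)$ denote the least joint entropy of $n$ $d$-wise independent
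bits, each equal to $1$ with probability $q$.

Babai~\cite{B13} proved a logarithmic lower bound for pairwise independent
variables whose probabilities are bounded away from $0$ and $1$. Gavinsky and
Pudl\'ak~\cite{GP16} obtained bounds for unbiased bits that are tight for
$d=2,3$ and infinitely many $n$; Bhangale and Potukuchi~\cite{BP17} treated
unbiased bits with $d$ linear in $n$. For biased bits it is shown
in~\cite{GP16} that $H_2(n,q)\ge(1-o(1))\log n$ if $q\le1/2$ and $nq\to\infty$.
In the other direction, a sample space with $(n+1)^d$ points always suffices
\cite{KM94}, which bounds the entropy by $d\log(n+1)$ (see also \cite{AHSD17}).
Karloff and Mansour~\cite{KM97} showed that, for fixed $d$, this order of size
is necessary when $q=d/n$. Gavinsky and Pudl\'ak end with two problems: to find
the asymptotics of $H_2(n,q)$ for general $q$, and to find the best lower bound
in terms of the sum of the individual entropies.

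We address both problems. For $q\le1/2$ we prove
\[
H_2(n,q)=(1+o(1))\,c(nq)\log\max\{1/q,\sqrt n\},\qquad
c(\lambda)=\max_{m=3,4,\dots}\frac{2\lambda(2m-\lambda)}{m(m+1)}
\]
(Theorem~\ref{t_pair}). For $n^{-0.52}<q<n^{-0.47}$ our proof needs the Riemann
hypothesis, and without it we lose a factor of $1.03$; for all other $q$ it is
unconditional. The function $c$ increases from $0$ to $2$. So the bound $\log n$
of~\cite{GP16} is the right one down to $q=n^{-1/2}$. Below this point rarer
events need \emph{more} entropy, up to twice as much, until $nq$ becomes
bounded.

For $q\le n^{-0.68}$ we obtain matching bounds for every $d$, which may grow with
$n$ (Theorem~\ref{t_sparse}). In particular, if $nq/\log n\to\infty$ and
$d\le nq/2$, then
\[
H_d(n,q)=d\log(1/q)+o(1).
\]
Thus the whole string need carry only $o(1)$ more information than the
occurrence of $d$ of its ones. Finally, for arbitrary finite-outcome
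distributions, not necessarily equal, we give a formula that is correct up to an
absolute constant factor for all $n$ and $d$ (Theorem~\ref{t_all}). It answers
the second problem up to a constant factor, for every $d$.

The lower bounds use the orthogonality argument of~\cite{GP16} and an elementary
estimate that takes over for rare events. Most of the work is in the upper
bounds, because the marginals and the independence must be exact for every real
$q$. In the pairwise case we take a random linear function over a prime field,
test its values for membership in intervals, and restrict its constant term to a
short arithmetic progression. The restriction saves entropy but creates
correlations. We cancel them exactly by mixing in other distributions of small
total weight. Repair by mixing appears in Alon, Goldreich and
Mansour~\cite{AGM03}, who correct one parity at a time. That would take far too
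much weight here, so each of our corrections acts on all pairs of variables at
once.

\section{Preliminaries}

Logarithms are binary, $H[X]$ is the Shannon entropy of $X$, and $h$ is the
binary entropy function. Variables are \emph{$d$-wise independent} if any $d$ or
fewer of them are mutually independent; always $d\ge2$. For finitely supported
distributions $\mu=(\mu_1,\dots,\mu_n)$, let $H_d(\mu)$ be the minimum of $H[X]$
over $d$-wise independent $X=(X_1,\dots,X_n)$ with $X_i\sim\mu_i$. Asymptotic
notation refers to $n\to\infty$ and is uniform in $q$ and $d$. We write
$\ell=\log n$.

Fix a most probable value of each $\mu_i$. For every other value $v$ in its
support, call $a=\{X_i=v\}$ a \emph{minor event}; its probability $m_a$ is at
most $1/2$. The probabilities of intersections of at most $d$ minor events
determine the joint distribution of any $d$ variables. Let $K(x)$ be the number
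of minor events that occur at a point $x$, and let $\lambda=\sum_am_a$. Under
pairwise independence $K$ has mean $\lambda$ and variance at most $\lambda$, so
\begin{equation}\label{e_cheb}
\PR[K<\lambda/2]\le4/\lambda.
\end{equation}
Let $T(x)$ be the largest value of $\sum_{a\in S}\log(1/m_a)$ over sets $S$ of at
most $d$ minor events that occur at $x$. Let $\Lambda(s)$ be the sum of those
$m_a$ for which $\log(1/m_a)>s$, and put
\[
A=\int_0^\infty\min\{\Lambda(s),d\}\,ds,\qquad
B=d\log\Bigl(1+\frac\lambda d\Bigr),\qquad \Phi_d(\mu)=A+B.
\]
Since $\Lambda(s)=\lambda$ for $s<1$, we have $A\ge\min\{\lambda,d\}$.

For bits with common probability $q\le1/2$, the minor events are $\{X_i=1\}$.
Then $\lambda=nq$ and $T=\min\{K,d\}\log(1/q)$. Define $\kappa_d(n,q)$ as the
minimum of $\E\min\{K,d\}$ over random variables $K\in\{0,\dots,n\}$ whose first
$d$ moments are those of the binomial distribution with parameters $n,q$. This
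is a linear program in $n+1$ unknowns. Given any such $K$, a uniformly random
string with $K$ ones is $d$-wise independent with marginals $q$.

We use the following known results.

\begin{lemma}[Carath\'eodory]\label{l_car}
Given $D$ real functions on a finite probability space, one of them the constant
$1$, there is a distribution on at most $D$ points of the space that gives each
function the same expectation.
\end{lemma}

\begin{lemma}[Gaps between primes]\label{l_primes}
Let $p'$ denote the prime following a prime $p$.
\begin{enumerate}
\item[(a)] \cite{BHP01} For large $y$, the interval $[y-y^{0.525},y]$ contains a
prime.
\item[(b)] \cite{HB21} The sum of $p'-p$ over primes $p\le y$ with
$p'-p\ge\sqrt p$ is $O_\varepsilon(y^{3/5+\varepsilon})$ for every
$\varepsilon>0$.
\item[(c)] \cite{C20} The Riemann hypothesis implies $p'-p=O(\sqrt p\log p)$.
\end{enumerate}
\end{lemma}

\section{Lower bounds}

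All our lower bounds come from estimating the probability of a single outcome.

\subsection{Finite-outcome variables}

\begin{lemma}\label{l_point}
Let $X$ be $d$-wise independent with marginals $\mu$, let $x$ be in its support,
and put $r_i=1/\mu_i(x_i)-1$. Then
\[
\PR[X=x]\le2^{-T(x)}\qquad\text{and}\qquad
\PR[X=x]\le\Bigl(\sum_{S\subseteq[n],\,|S|\le d/2}\ \prod_{i\in S}r_i\Bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
The first bound holds because any $d$ minor events occurring at $x$ are
independent. For the second, let $g_i=\one[X_i=x_i]/\mu_i(x_i)-1$, which has mean
$0$ and variance $r_i$. The products $\prod_{i\in S}g_i$ with $|S|\le d/2$ are
orthogonal. Their sum $G$ therefore satisfies $\E G^2=D$, where $D$ is the sum in
the statement. When $X=x$ we have $G=D$, so $D^2\PR[X=x]\le D$.
\end{proof}

\begin{theorem}\label{t_low}
For all $\mu$ and $d\ge2$ we have $H_d(\mu)\ge\Phi_d(\mu)/10$.
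\end{theorem}

\begin{proof}
Let $K_s$ count the occurring minor events with $\log(1/m_a)>s$. Write
$\Lambda=\Lambda(s)$ and $D=2\max\{d,\Lambda\}$. Then $\E K_s=\Lambda$ and
$\E K_s^2\le\Lambda^2+\Lambda\le D\Lambda$. Since
$\min\{j,d\}\ge d(2j/D-j^2/D^2)$ for $j\ge0$, we get
\begin{equation}\label{e_half}
\E\min\{K_s,d\}\ge d\Lambda/D=\tfrac12\min\{\Lambda,d\}.
\end{equation}
Now $T=\int_0^\infty\min\{K_s,d\}\,ds$, so Lemma~\ref{l_point} gives
$H[X]\ge\E T\ge A/2$.

If $\lambda\le8d$, then $B\le4\min\{\lambda,d\}\le4A$ and we are done. Otherwise
let $t=\lfloor d/2\rfloor\ge d/3$. Every coordinate where a minor event occurs
has $r_i\ge1$. Hence $\PR[X=x]\le1/\binom{K(x)}t\le(2t/\lambda)^t$ whenever
$K(x)\ge\lambda/2$. By \eqref{e_cheb},
\[
H[X]\ge\frac34\,t\log\frac\lambda{2t}\ge\frac d4\log\frac\lambda d\ge\frac B5 ,
\]
and so $A+B\le7H[X]$.
\end{proof}

\subsection{Equally distributed binary variables}

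\begin{theorem}\label{t_lowbin}
Let $q\le1/2$. Then $H_d(n,q)\ge\kappa_d(n,q)\log(1/q)$. If $d\le\lambda/2$, then
\begin{equation}\label{e_lowd}
H_d(n,q)\ge d\log(1/q)-O(\ell/\lambda).
\end{equation}
If $\lambda\ge\ell$, then
\begin{equation}\label{e_low2}
H_2(n,q)\ge\log\max\{n,q^{-2}\}-O(1).
\end{equation}
\end{theorem}

\begin{proof}
The first assertion is $H[X]\ge\E T$. For \eqref{e_lowd} it suffices to show
$d\cdot\PR[K<\lambda/2]=O(1/\lambda)$. For $d\le3$ this is \eqref{e_cheb}. For
$d\ge4$ we have $\E(K-\lambda)^4\le3\lambda^2+\lambda$, so the probability is
$O(\lambda^{-2})$.

The bound $2\log(1/q)-O(1)$ in \eqref{e_low2} is a case of \eqref{e_lowd}. The
bound $\log n-O(1)$ is from~\cite{GP16}. It also follows from \eqref{e_cheb},
since Lemma~\ref{l_point} gives $\PR[X=x]\le2q/K(x)\le4/n$ when
$K(x)\ge\lambda/2$.
\end{proof}

For $d=2$ the linear program can be solved by the method of Dawson and
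Sankoff~\cite{DS67}. Recall the function $c$ from the introduction.

\begin{claim}\label{c_kappa}
For $q\le1/2$ we have $\kappa_2(n,q)=(1+O(1/n))\,c(\lambda)$.
\end{claim}

\begin{proof}
Put $\sigma=(n-1)q$. The constraints are $\E K=\lambda$ and
$\E K(K-1)=\lambda\sigma$. For integers $m\ge3$ and $j\ge0$,
\[
\min\{j,2\}\ge2-\frac{2(j-m)(j-m-1)}{m(m+1)},\qquad\text{hence}\qquad
\kappa_2\ge v_m:=\frac{2\lambda(2m-\sigma)}{m(m+1)}.
\]
In particular $\kappa_2\ge c(\lambda)$. We show that $\kappa_2=v_m$ for
$m=\max\{3,\lfloor\sigma\rfloor+1\}$ and large $n$.

If $\sigma<2$, give the values $1$ and $3$ probabilities $\lambda(1-\sigma/2)$
and $\lambda\sigma/6$; their sum is at most $3n/(4(n-1))\le1$. If $\sigma\ge2$,
give $m$ and $m+1$ probabilities $\lambda(m-\sigma)/m$ and
$\lambda(\sigma-m+1)/(m+1)$; their sum is $v_m/2\le\kappa_2/2\le1$. Put the
remaining mass at $0$. In both cases the constraints hold and
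$\E\min\{K,2\}=v_m$. Finally $2m-\sigma\ge\sigma$, so replacing $\sigma$ by
$\lambda$ changes $v_m$ by a factor $1+O(1/n)$.
\end{proof}

\section{Upper bounds}

We give three constructions. The first applies to all distributions. The other
two are algebraic, and give the correct leading constant when $\lambda$ is as
large as a power of $n$.

\subsection{Finite-outcome variables}

\begin{theorem}\label{t_all}
For all $n$, all $d\ge2$ and all finitely supported $\mu_1,\dots,\mu_n$,
\[
\Phi_d(\mu)/10\le H_d(\mu)\le7\,\Phi_d(\mu).
\]
\end{theorem}

The upper bound refines the argument of Koller and Megiddo~\cite{KM94}: we apply
Carath\'eodory's theorem separately at each level of $T$.

\begin{lemma}\label{l_levels}
Let $X$ be $d$-wise independent with marginals $\mu$, and let $\tau=\E T(X)$.
Then
\[
H_d(\mu)\le\tau+\log\sum_{j=0}^d\frac{\lambda^j}{j!}+\log\bigl(2e(\tau+2)\bigr).
\]
\end{lemma}

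\begin{proof}
Let $J=\lceil T(X)\rceil$ and condition on $J=u$. A set $S$ of at most $d$ minor
events can then occur only if $\prod_{a\in S}m_a\ge2^{-u}$. The number of such
sets, the empty one included, is at most
\[
2^u\sum_{|S|\le d}\ \prod_{a\in S}m_a\le2^u\sum_{j=0}^d\frac{\lambda^j}{j!}.
\]
By Lemma~\ref{l_car} we can replace the conditional distribution by one with at
most this many points and the same $d$-dimensional marginals. Doing so for every
$u$ preserves $\mu$ and $d$-wise independence. The resulting entropy is at most
$H[J]+\E J+\log\sum_{j\le d}\lambda^j/j!$. It remains to use $\E J\le\tau+1$ and
the standard bound $H[J]\le\log(e(\E J+1))$ for nonnegative integer variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_all}]
The lower bound is Theorem~\ref{t_low}. The most probable values contribute at
most $\lambda\log e$ to $L:=\sum_iH[\mu_i]$, so
\begin{equation}\label{e_L}
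L\le\int_0^\infty\Lambda(s)\,ds+\lambda\log e\le3\int_0^\infty\Lambda(s)\,ds.
\end{equation}
If $\lambda\le1$, fully independent variables thus have entropy at most $3A$. If
$\lambda>1$, then $A\ge1$, and we apply Lemma~\ref{l_levels} to fully independent
variables. Here $\tau\le A$ and
$\sum_{j\le d}\lambda^j/j!\le\max\{1,\lambda/d\}^d\,e^{\min\{\lambda,d\}}$.
Therefore
\[
H_d(\mu)\le A+B+A\log e+\log(2e(A+2))\le7A+B.\qedhere
\]
\end{proof}

\begin{corollary}
Finite-outcome $d$-wise independent variables whose entropies sum to $L$ have
joint entropy at least $\frac d{50}\log(1+L/d)$. For all integers $L\ge1$ and
$d\ge2$ this is tight up to an absolute constant factor.
\end{corollary}

\begin{proof}
By \eqref{e_L} we have $L\le3(1+\lambda/d)A$, so
$d\log(1+L/d)\le B+d\log(1+3A/d)\le5\Phi_d(\mu)$. For tightness apply
Theorem~\ref{t_all} to $L$ unbiased bits.
\end{proof}

\subsection{$d$-wise independent rare events}

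\begin{theorem}\label{t_sparse}
Uniformly for $d\ge2$ and $0<q\le n^{-0.68}$,
\[
H_d(n,q)=(1+o(1))\,\kappa_d(n,q)\log(1/q).
\]
If in addition $nq/\log n\to\infty$ and $d\le nq/2$, then
\[
H_d(n,q)=d\log(1/q)+o(1).
\]
\end{theorem}

The construction uses a random polynomial, as in~\cite{J74}. One field element is
reserved to call for fresh random bits, a device also used by Harvey and
Sahami~\cite{HS24}.

\begin{claim}\label{c_poly}
If $1/n\le q\le n^{-0.68}$, then $H_d(n,q)\le d\log(1/q)+o(1)$ for all $d$.
\end{claim}

\begin{proof}
We have $1\le\lambda\le q^{-8/17}$. Choose a prime $M\in[1/q-q^{-0.525},\,1/q]$
and let $m=\lceil n/M\rceil\le3\lambda$. By continuity there is
$\rho\in[1/M,2/M]$ with $\rho(1-\rho)^{m-1}=1/M$. Then
\[
q\le\rho=\bigl(1+O(m/M)\bigr)/M=\bigl(1+O(q^{0.475})\bigr)q .
\]
Let $Z$ consist of $m$ independent bits with marginals $\rho$, and let $|Z|$ be
its number of ones. Each unit vector has probability exactly $1/M$, and
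\[
\theta:=M\cdot\PR[|Z|\ge2]\le Mm^2\rho^2=O(q^{1/17}).
\]
So $Z$ can be generated from a uniform $Y\in\ZZ_M$ as follows. If $1\le Y\le m$,
output the $Y$th unit vector. If $Y=0$, then with probability $\theta$ output a
fresh sample of $Z$ conditioned on $|Z|\ge2$. In all other cases output the zero
vector. The conditioned sample has at most $2+m\rho\le3$ ones on average, so its
entropy is $O(\ell)$. Thus
\[
M\cdot H[Z\mid Y]=H[Z\mid Y=0]\le h(\theta)+O(\theta\ell)=o(1).
\]

Let $F$ be a uniformly random polynomial of degree less than $d$ over $\ZZ_M$.
For each $x\in\ZZ_M$ generate a block from $Y=F(x)$, using independent fresh
bits. The blocks are $d$-wise independent, and the bits within a block are
independent. We obtain $Mm\ge n$ $d$-wise independent bits with marginals $\rho$
and joint entropy at most $d\log M+o(1)$.

Keep $n$ of them, and turn each $1$ into $0$ independently with probability
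$\eta=1-q/\rho=O(q^{0.475})$. The marginals become $q$. The entropy grows by at
most $n\rho\,h(\eta)=O(\lambda q^{0.475}\ell)$, which is $o(1)$ because
$8/17<0.475$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_sparse}]
The lower bounds are in Theorem~\ref{t_lowbin}, and Claim~\ref{c_poly} completes
the second assertion. For the first, note that full independence gives
\begin{equation}\label{e_full}
H_d(n,q)\le n\,h(q)=(1+o(1))\,\lambda\log(1/q).
\end{equation}
If $\lambda\le\ell^{-1/2}$ this suffices, since
$\kappa_d\ge\E[K-K(K-1)/2]\ge\lambda-\lambda^2/2$. If $\lambda\ge\ell^{1/2}$,
Chebyshev's inequality gives $\kappa_d\ge(1-o(1))\min\{d,\lambda\}$, and we use
the better of \eqref{e_full} and Claim~\ref{c_poly}.

In the remaining range, apply Lemma~\ref{l_levels} to a uniformly random string
with $K$ ones, where $K$ attains $\kappa_d$. Then $\tau=\kappa_d\log(1/q)$ and
$H_d(n,q)\le\tau+O(\lambda+\log(\tau+2))$. By \eqref{e_half} we have
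$\tau=\Omega(\min\{\lambda,1\}\ell)$, so the error term is $o(\tau)$.
\end{proof}

\subsection{Pairwise independent binary variables}

\begin{theorem}\label{t_pair}
Let $0<q\le1/2$. Suppose that $q\notin(n^{-0.52},n^{-0.47})$, or that the Riemann
hypothesis holds. Then, uniformly in $q$,
\begin{equation}\label{e_main}
H_2(n,q)=(1+o(1))\,c(nq)\log\max\{1/q,\sqrt n\},
\end{equation}
and if $nq\ge\log n$,
\begin{equation}\label{e_add}
H_2(n,q)=\log\max\{n,q^{-2}\}+O(\log\log n).
\end{equation}
For $q\in(n^{-0.52},n^{-0.47})$ and large $n$ we have unconditionally
\[
\log\max\{n,q^{-2}\}-O(1)\le H_2(n,q)\le1.03\log\max\{n,q^{-2}\}.
\]
\end{theorem}

We need three lemmas. The first says that an arbitrary distribution may be mixed
in at little cost, provided that its weight is small.

\begin{lemma}\label{l_mix}
Let $\nu,\nu'$ be distributions on $\{0,1\}^n$ such that
$(1-\delta)\nu+\delta\nu'$ is $d$-wise independent with marginals $q$. Then
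$H_d(n,q)\le H[\nu]+h(\delta)+\delta d\log(n+1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l_car}, replace $\nu'$ by a distribution on at most $(n+1)^d$
points with the same $d$-dimensional marginals. The entropy of the mixture is at
most $h(\delta)+(1-\delta)H[\nu]+\delta H[\nu']$.
\end{proof}

The second lets us shift the expected number of ones by a small fraction of its
standard deviation.

\begin{lemma}\label{l_shift}
For each $d$ there is $C$ with the following property. If $q\le1/2$, $nq\ge C$
and $\Delta:=|\rho-q|\sqrt{n/q}\le1/C$, then
\[
H_d(n,q)\le H_d(n,\rho)+h(C\Delta)+C\Delta\,d\log(n+1).
\]
\end{lemma}

\begin{proof}
Assume $\Delta>0$. Let $\pi_q,\pi_\rho$ be the two product distributions and let
$Z=(K-nq)/\sqrt{nq(1-q)}$. As $nq\to\infty$, the moments $\E_qZ^{2j}$ for
$j\le d$ stay bounded. By the central limit theorem, the matrix
$\bigl(\E_q[Z^{i+j}\one_{|Z|\le1}]\bigr)_{0\le i,j\le d}$ tends to a positive
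definite one. Also
\[
\E_q\Bigl(\frac{\pi_\rho}{\pi_q}-1\Bigr)^2
=\Bigl(1+\frac{(\rho-q)^2}{q(1-q)}\Bigr)^n-1=O(\Delta^2),
\]
so $\E_\rho Z^j-\E_qZ^j=O_d(\Delta)$ by Cauchy--Schwarz. Solving a linear system,
we find a polynomial $P$ with $|P|\le C\Delta$ on $[-1,1]$ and
\[
\E_q\bigl[Z^jP(Z)\one_{|Z|\le1}\bigr]=\E_\rho Z^j-\E_qZ^j\qquad(0\le j\le d).
\]
Let $\delta=C\Delta$. Then
$\nu'=\bigl(1-\frac{1-\delta}\delta P(Z)\one_{|Z|\le1}\bigr)\pi_q$ is a
probability distribution. The mixture $(1-\delta)\pi_\rho+\delta\nu'$ is
invariant under permuting coordinates and gives $K$ the same first $d$ moments as
$\pi_q$. It is therefore $d$-wise independent with marginals $q$. Replace
$\pi_\rho$ by a distribution attaining $H_d(n,\rho)$ and apply
Lemma~\ref{l_mix}.
\end{proof}

The third lemma is the main construction.

\begin{lemma}\label{l_main}
Let $Q$ be a prime and $a\ge1$ an integer such that $\rho=a/Q\le1/2$ and
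$n\rho\ell^4\le Q\le n^2$. Then $H_2(n,\rho)\le\log(Q/\rho)+O(\log\ell)$.
\end{lemma}

\begin{proof}
We work in $\ZZ_Q$. Write $\chi(z)=\exp(2\pi\mathrm iz/Q)$, and for a residue $v$
let $|v|$ be its distance from $0$. Let $W=\{0,\dots,a-1\}$ and
$W'=\{-a,\dots,2a-1\}$, as subsets of $\ZZ_Q$, so $2a\le|W'|\le3a$. Let
$f=\one_W$.

Put $m=\lceil n/(Q-1)\rceil$. Either $m=1$, or $m\le4n/Q$ and so
$m\rho\le4\ell^{-4}$. Assign to the indices $i\in[n]$ distinct pairs $(x_i,y_i)$
with $x_i\in\ZZ_Q\setminus\{0\}$ and $y_i\in\{0,3a,\dots,3a(m-1)\}$. Indices with
equal $x_i$ form a \emph{column}. Within a column the sets $y_i+W'$ are disjoint,
because $3am\le Q$ when $m>1$. For a uniform $\alpha\in\ZZ_Q$ and an independent
$\gamma\in\ZZ_Q$, define
\[
r_i=y_i+\alpha x_i,\qquad z_i=\gamma-r_i .
\]
Each $z_i$ is uniform and independent of $\gamma$. If $\gamma$ is uniform and
$i,j$ lie in different columns, then $z_i$ and $z_j$ are independent. If $i\ne j$
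lie in one column, then $z_i,z_j$ are never both in $W'$.

\medskip\noindent\emph{Step 1: a distribution of small entropy.}
Let $R=\lceil\ell^5/\rho\rceil$. Let $w$ be the distribution of $gJ$, where $J$
is uniform in $\{1,\dots,R\}$ and $g\ne0$ is a residue to be chosen. Draw
$\gamma$ from $w$, and let $\nu$ be the distribution of the bits $X_i=f(z_i)$.
Then $H[\nu]\le\log(QR)$ and $\E X_i=\rho$. For $i\ne j$ in one column,
$X_iX_j=0$. For $i,j$ in different columns,
\beg{}in{equation}\label{e_err}
\E X_iX_j=\rho^2+\E D(r_i,r_j),\qquad
D(r,r'):=\sum_{\gamma}\Bigl(w(\gamma)-\frac1Q\Bigr)f(\gamma-r)f(\gamma-r').
\end{equation}
The function $D$ is real and symmetric, and it vanishes unless $|r-r'|<a$.

\medskip\noindent\emph{Step 2: expanding the error.}
We show that for a suitable $g$,
\begin{equation}\label{e_four}
D(r,r')=\sum_{b+c\ne0}\beta_{bc}\,\chi(br+cr'),\qquad
\sum_{b,c}|\beta_{bc}|=O(\rho/\ell^2).
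\end{equation}
Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients in the
expansion of a function into characters. Since $|1-\chi(v)|\ge4|v|/Q$, we have
$\|f\|=O(\ell)$. Define
\[
s(\gamma)=\sum_{v\ne0}\frac{\E\chi(-vgJ)}{Q(1-\chi(v))}\,\chi(v\gamma),
\qquad\text{so that}\qquad s(\gamma)-s(\gamma+1)=w(\gamma)-\frac1Q .
\]
For $v\ne0$ we have $|\E\chi(-vgJ)|\le Q/(2R|vg|)$, and the average of this bound
over $g\ne0$ is $O(\ell/R)$. Hence some $g$ gives $\|s\|=O(\ell^2/R)$. Summation
by parts, with $f(z)-f(z-1)=\one[z=0]-\one[z=a]$, yields
\begin{align*}
D(r,r')={}&s(r)f(r-r')-s(r+a)f(r+a-r')\\
&+s(r')f(r'-1-r)-s(r'+a)f(r'+a-1-r).
\end{align*}
Thus $\|D\|\le4\|s\|\,\|f\|=O(\ell^3/R)$. As $s$ has no constant term, only
characters with $b+c\ne0$ occur. This proves \eqref{e_four}.

\medskip\noindent\emph{Step 3: cancelling the error between columns.}
For each $\beta_{bc}\ne0$ we construct a distribution $\nu_{bc}$. Put
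$\theta=-\beta_{bc}/|\beta_{bc}|$ and
\[
u(z)=\chi(-bz)\one_W(z),\qquad v(z)=\chi(-cz)\one_{W'}(z),\qquad
\phi(z)=\frac\rho2+\frac a{2|W'|}\one_{W'}(z).
\]
The mean of $\phi$ is $\rho$. The means $u_0,v_0$ of $u,v$ satisfy $|u_0|\le\rho$
and $|v_0|\le3\rho$. Choose $\alpha,\gamma\in\ZZ_Q$ and
$\zeta\in\{\pm1,\pm\mathrm i\}$ \emph{uniformly} and independently, and set
\begin{gather*}
U_i=\chi(b\gamma)(u(z_i)-u_0),\qquad V_i=\chi(c\gamma)(v(z_i)-v_0),\\
p_i=\phi(z_i)+\tfrac1{20}\Re\bigl(\zeta U_i+\bar\zeta\theta V_i\bigr).
\end{gather*}
The last term has absolute value at most $\one_{W'}(z_i)/10+\rho/5\le\phi(z_i)$.
Hence
\begin{equation}\label{e_p}
0\le p_i\le2\phi(z_i)\le\rho+\tfrac12\one_{W'}(z_i)\le1 .
\end{equation}
Given $\alpha,\gamma,\zeta$, let the bits $X_i$ be independent with
$\PR[X_i=1]=p_i$. This defines $\nu_{bc}$. Its marginals are $\rho$, since
$\E\zeta=0$.

Let $i,j$ lie in different columns. Independence of $z_i$ and $z_j$ gives
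$\E U_i\overline{U_j}=\E V_i\overline{V_j}=0$. Using $\E\zeta=\E\zeta^2=0$ we get
\[
\E X_iX_j=\rho^2+\tfrac1{800}\Re\bigl(\theta\,\E[U_iV_j+U_jV_i]\bigr).
\]
Expand $U_iV_j$. A term containing $u_0$ or $v_0$ is $\chi((b+c)\gamma)$ times a
quantity independent of $\gamma$, so its mean is zero. Averaging the remaining
term over $\gamma$ gives
\[
\E U_iV_j=\E\bigl[\chi(br_i+cr_j)\,\omega(r_i-r_j)\bigr],\qquad
\omega(t):=\frac{|\{z\in W:z+t\in W'\}|}Q .
\]
Note that $\omega(t)=\rho$ for $|t|<a$, which covers the support of $D$. Give
$\nu_{bc}$ the weight $\delta_{bc}=400|\beta_{bc}|/\rho$. By \eqref{e_four},
\begin{align*}
\sum_{b,c}\delta_{bc}\bigl(\E_{\nu_{bc}}X_iX_j-\rho^2\bigr)
&=-\frac1{2\rho}\E\bigl[D(r_i,r_j)\omega(r_i-r_j)+D(r_j,r_i)\omega(r_j-r_i)\bigr]\\
&=-\E D(r_i,r_j).
\end{align*}
This cancels the error in \eqref{e_err} exactly, for all such pairs. The total
weight is $\delta_1=\sum\delta_{bc}=O(\ell^{-2})$.

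\medskip\noindent\emph{Step 4: pairs within a column.}
For $i\ne j$ in one column, \eqref{e_p} gives $\E_{\nu_{bc}}X_iX_j\le4\rho^2$.
Put $\delta_2=\ell^{-2}$ and define $\pi_{ij}$ by
\[
\delta_2\pi_{ij}+\sum_{b,c}\delta_{bc}\E_{\nu_{bc}}X_iX_j
=(1+\delta_1+\delta_2)\rho^2 .
\]
For large $n$ we have $0\le\pi_{ij}\le2\rho^2\ell^2$. Summing over the other
indices $j$ in the column of $i$ gives $\sum_j\pi_{ij}\le8\rho/\ell^2\le\rho$.
Let $\nu_*$ choose the set of ones independently in each column: it is $\{i,j\}$
with probability $\pi_{ij}$, it is $\{i\}$ with probability
$\rho-\sum_j\pi_{ij}$, and otherwise it is empty. This is possible because
$m\rho\le1$. Under $\nu_*$ the marginals are $\rho$, and $\E X_iX_j$ equals
$\pi_{ij}$ within a column and $\rho^2$ between columns.

It follows that
\[
\frac{\nu+\sum_{b,c}\delta_{bc}\nu_{bc}+\delta_2\nu_*}{1+\delta_1+\delta_2}
\]
is pairwise independent with marginals $\rho$. Lemma~\ref{l_mix}, with
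$\delta=O(\ell^{-2})$, gives $H_2(n,\rho)\le\log(QR)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_pair}]
If $\lambda<\ell$, then \eqref{e_main} follows from Theorem~\ref{t_sparse} and
Claim~\ref{c_kappa}. Let $\lambda\ge\ell$. Then $c(\lambda)=2-o(1)$, so
\eqref{e_add} implies \eqref{e_main}. The lower bounds are given by
\eqref{e_low2}.

For the upper bounds take $y$ with $\ell^{10}\max\{\lambda,1/q\}\le y\le n^{3/2}$.
Note that $y\ge\sqrt n$ and
\[
G:=\frac y{\ell\sqrt\lambda}\ge\ell^4\sqrt y .
\]
Call $y$ \emph{good} if, for some integer $a$ with $a/q\in[y,2y]$, there is a
prime $Q\in[a/q,\,a/q+G]$. In that case $\rho=a/Q$ lies in $[q/2,q]$, and
$(q-\rho)\sqrt{n/q}\le G\sqrt\lambda/Q\le1/\ell$. Lemmas~\ref{l_main}
and~\ref{l_shift} then give
\begin{equation}\label{e_good}
H_2(n,q)\le\log(y/q)+O(\log\ell).
\end{equation}
For $y=\ell^{10}\max\{\lambda,1/q\}$ this is the upper bound in \eqref{e_add}. We
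check that this $y$ is good.

Under the Riemann hypothesis this follows from Lemma~\ref{l_primes}(c). If
$q\le n^{-0.52}$, then $\lambda\le q^{-12/13}\le y^{12/13}$, so
$G\ge y^{7/13}/\ell$. Lemma~\ref{l_primes}(a) applies, since $7/13>0.525$.

If $q\ge n^{-0.47}$, then $1/q\le\lambda^{47/53}\le y^{47/53}$. Suppose that $y$
is not good. Then at least $qy/2$ intervals $[a/q,\,a/q+G]$ with $a/q\in[y,2y]$
are free of primes. Their union has length at least
\[
\frac{qy}2\min\{G,1/q\}\ge\frac12y^{3/2-47/53}\ge\frac12y^{0.61}.
\]
Each of them lies in a gap $(p,p')$ with $p\le2y$ and $p'-p\ge G\ge\sqrt p$. This
contradicts Lemma~\ref{l_primes}(b).

Finally, for $n^{-0.52}<q<n^{-0.47}$ take
$y=\ell^{10}\max\{\lambda^{20/19},1/q\}$. Then $G\ge\ell^3y^{0.525}$, so $y$ is
good by Lemma~\ref{l_primes}(a). This choice increases \eqref{e_good} by at most
$\frac1{19}\log\lambda<0.028\log n$, which proves the last assertion.
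\end{proof}

For small $d$, Lemma~\ref{l_shift} also widens the range in which the entropy is
known to within $o(1)$.

\begin{theorem}
If $d\in\{2,3\}$, $q\le n^{-0.52}$ and $nq/\log n\to\infty$, then
$H_d(n,q)=d\log(1/q)+o(1)$.
\end{theorem}

\begin{proof}
Take a prime $M=1/q+O(q^{-0.525})$, so $M^2\ge n$, and a quadratic non-residue
$\varepsilon$ modulo $M$. For $x,y\in\ZZ_M$ consider the vectors $(1,x,y)$ if
$d=2$, and the points $(1,x,y,x^2-\varepsilon y^2)$ of the classical elliptic
quadric if $d=3$. Any $d$ of them are linearly independent. Choose $n$ of them,
and record on which ones a uniformly random linear functional vanishes. These
bits are $d$-wise independent with marginals $\rho=1/M$. They depend on the
functional only up to a nonzero scalar, so their entropy is at most
$d\log M+o(1)$. Now apply Lemma~\ref{l_shift} with
$\Delta=O(\sqrt\lambda\,q^{0.475})=O(q^{0.475-6/13})=n^{-\Omega(1)}$. The lower
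bound is \eqref{e_lowd}.
\end{proof}

\section{Conclusions}

For equally distributed pairwise independent bits, the only gap left in the
leading term is the use of the Riemann hypothesis for $n^{-0.52}<q<n^{-0.47}$.
Near $q=n^{-1/2}$ our construction needs a field whose order is prescribed to
within about its square root. It would be interesting to know whether every
optimal distribution has a comparable arithmetic constraint.

For $d\ge3$ we have found the leading term only for sufficiently rare events. Does
$H_d(n,q)=(d+o(1))\log(1/q)$ hold for every fixed $d$ whenever $nq\to\infty$ and
$q\le n^{-1/2}$? For even $d$ the exponent $1/2$ would be best possible, since
Lemma~\ref{l_point} gives $H_d(n,q)\ge(d/2-o(1))\log n$ when $q\le1/2$ and
$nq\to\infty$. For unequal distributions, Theorem~\ref{t_all} leaves the leading
constant open.

\end{document}
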